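\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assu}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Fr}[1]{\|#1\|_{\ell_2}}
\newcommand{\Op}[1]{\|#1\|_{2\to2}}

\title{A short proof of the consistency of inversion-free\\
parameter estimation for Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of Anitescu, Chen and Stein estimates the covariance parameters of a Gaussian random field without solving linear systems. Keshavarz, Scott and Nguyen proved that its error on a perturbed lattice of $n$ points is of order at most $\sqrt{n^{-1}\ln n}$. We give a short, self-contained proof of this theorem. One application of Jensen's inequality and one Gaussian comparison reduce it to maximizing a quadratic function, with no covering argument and no concentration inequality. Under the same hypotheses the proof bounds the mean squared error by a constant times $1/n$, which removes the logarithm.
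\end{abstract}

\section{Introduction}

Spatial data are often modeled by a Gaussian process whose covariance is known up to a few parameters. When the sampling domain grows, maximum likelihood recovers these parameters under mild conditions \cite{MM,Ba}, but each evaluation of the likelihood requires solving a large linear system. Anitescu, Chen and Stein (ACS) \cite{ACS} avoid this cost by fitting the covariance matrix to the outer product of the data by least squares.

The increasing domain theory of their estimator is due to Keshavarz, Scott and Nguyen \cite{KSN}. The main theorem of that paper, Theorem 3.1, gives the rate $\sqrt{n^{-1}\ln n}$ for the global maximizer of the ACS criterion. It assumes only one derivative in the parameter. Its proof eliminates the variance, discretizes the remaining parameters, and combines the Hanson--Wright inequality with a union bound. A second discretization then recovers the variance. We know of no other proof in the literature. The sequel \cite{KNS} obtains the same rate in a fixed domain problem. The usual route to the rate $n^{-1/2}$, followed in \cite{Ba,Ba2} and in \cite[Theorem 3.4]{KSN}, expands the gradient of the criterion and assumes three derivatives.

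Our proof combines ideas from two other areas. Keeping a negative quadratic term inside a supremum, so that no separate localization is needed, is the offset method of Rakhlin and Sridharan \cite{RS} and Liang, Rakhlin and Sridharan \cite{LRS}. The latter paper evaluates such a supremum exactly for linear models. Decoupling a Gaussian quadratic form and then applying the Sudakov--Fernique inequality conditionally is how van Handel \cite[Section 5]{vH} bounds the error of a sample covariance matrix. The use of Gaussian comparison to remove a Lipschitz map is also classical; see \cite{BM}. Our observation is that the offset passes unchanged through both decoupling and comparison, and that these two steps turn the ACS problem into a linear one.

\paragraph{Outline of main results.}
\begin{enumerate}[label=(\alph*)]
\item Under the hypotheses of \cite[Theorem 3.1]{KSN}, we show that the mean squared error of the ACS estimator is $O(1/n)$, uniformly in the true parameter. That theorem follows by Markov's inequality.
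\item Two examples, which play no part in the proof, mark the limits of the statement. A convention on the derivative bound that is implicit in \cite{KSN} cannot be dropped. The extension to all stationary points asserted in \cite[Theorem 3.2]{KSN} does not hold.
\end{enumerate}

\paragraph{Plan of the paper.}
Section \ref{sec:setup} describes the model and the estimator, and Section \ref{sec:main} states the results. Section \ref{sec:disc} compares the two proofs. The theorem is proved in Section \ref{sec:proof}. Appendix \ref{app:aux} supplies the standard proof of the comparison inequality, and Appendix \ref{app:ex} contains the examples. Numbered results of \cite{KSN} refer to its arXiv version.

\paragraph{Notation.}
We write $|x|$ for the Euclidean norm of a vector. For matrices, $\langle A,A'\rangle=\sum_{i,j}A_{ij}A'_{ij}$, the Frobenius norm is $\Fr{A}$, and the operator norm is $\Op{A}$. The symbols $\vee$ and $\wedge$ mean maximum and minimum.

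\section{Problem set up and the ACS estimator}\label{sec:setup}

Let $\{K(\cdot,\theta):\theta\in\Theta\}$, with $\Theta\subset\R^m$, be a family of correlation functions on $\R^d$. In particular $K$ is even in its first argument, $K(0,\theta)=1$ and $|K|\le1$. The full parameter is $\eta=(\phi,\theta)\in\Omega=\cI\times\Theta$, where $\phi$ is the variance. A centered stationary Gaussian process with covariance function $\phi_0K(\cdot,\theta_0)$, where $\eta_0=(\phi_0,\theta_0)\in\Omega$, is observed once on a set $\cD_n=\{s_1,\dots,s_n\}$.

\begin{assu}\label{as:lattice}
We have $n=N^d$ and $s_i=v_i+\delta p_i$, where $v_1,\dots,v_n$ enumerate $\{1,\dots,N\}^d$, $p_i\in[-1,1]^d$ and $0\le\delta<1/2$.
\end{assu}

The data form a centered Gaussian vector $Y\in\R^n$ with covariance matrix $R_n(\eta_0)$, where
\[
R_n(\eta)=\big[\phi K(s_i-s_j,\theta)\big]_{i,j=1}^n .
\]
The ACS estimator $\hat\eta_n=(\hat\phi_n,\hat\theta_n)$ is any measurable maximizer over $\Omega$ of
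\[
F_n(Y,\eta)=\frac1n\Big\{Y^\top R_n(\eta)Y-\frac12\Fr{R_n(\eta)}^2\Big\}.
\]

\section{Main results}\label{sec:main}

\subsection{Consistency and the mean squared error}

The following is Assumption 3.1 of \cite{KSN} with $q=1$. Its constants do not depend on $n$.

\begin{assu}\label{as:cov}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item The sets $\Theta\subset\R^m$ and $\cI=[\phi_{\min},\phi_{\max}]\subset(0,\infty)$ are compact and connected.
\item There are $M>0$ and $r_1>1$ such that, for all $s\in\cD_n$ and $\theta,\theta'\in\Theta$,
\[
\max_{s'\in\cD_n,\ |s'-s|\le r_1}|K(s'-s,\theta)-K(s'-s,\theta')|\ge M|\theta-\theta'|.
\]
\item There is $C_{K,\Theta}>0$ such that, for all $s\in\R^d$, $\theta\in\Theta$ and $1\le j\le m$,
\[
|K(s,\theta)|\vee\Big|\frac{\partial}{\partial\theta_j}K(s,\theta)\Big|
\le w(s):=\frac{C_{K,\Theta}}{1+|s|^{d+1}} .
\]
\end{enumerate}
\end{assu}

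\begin{rem}\label{rem:seg}
We read (A3) as it is used in \cite[proof of Proposition A.1(b)]{KSN}, where the gradient is integrated along the segment joining two points of $\Theta$ and is bounded there by (A3). That is, $K(s,\cdot)$ is differentiable and obeys the derivative bound along such segments. For convex $\Theta$ these segments already lie in $\Theta$. For general $\Theta$, the theorem of \cite{KSN} is false if the bound is imposed only at points of $\Theta$ (Proposition \ref{pr:seg}). We use derivatives only to obtain
\begin{equation}\label{eq:lip}
|K(s,\theta)-K(s,\theta')|\le\sqrt m\,w(s)\,|\theta-\theta'|,\qquad\theta,\theta'\in\Theta .
\end{equation}
\end{rem}

\begin{thm}\label{th:main}
Under Assumptions \ref{as:lattice} and \ref{as:cov},
\begin{equation}\label{eq:mse}
\E|\hat\eta_n-\eta_0|^2\le\frac{C_0}{n},
\end{equation}
where $C_0$ depends only on $d$, $m$, $M$, $C_{K,\Theta}$ and $\cI$. Consequently, for every $C>0$,
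\begin{equation}\label{eq:rate}
\Pr\bigg(|\hat\theta_n-\theta_0|\vee\Big|\frac{\hat\phi_n}{\phi_0}-1\Big|
\ge C\sqrt{\frac{\ln n}{n}}\bigg)\to0\qquad\text{as }n\to\infty .
\end{equation}
\end{thm}

Theorem 3.1 of \cite{KSN} is the statement that \eqref{eq:rate} holds for some $C$. The rate $n^{-1/2}$ given by \eqref{eq:mse} is that of the minimax lower bound stated in \cite[Theorem 3.3]{KSN}.

\subsection{Limits of the statement}

\begin{prop}\label{pr:seg}
There is a model on the regular lattice, with $K$ smooth in $\theta$, that satisfies (A1), (A2) and the bound (A3) at all points of $\Theta$, and for which \eqref{eq:rate} fails for every $C$.
\end{prop}

Theorem 3.2 of \cite{KSN} asserts the rate in \eqref{eq:rate} for every stationary point of $F_n$, provided that (A3) holds for second derivatives. The next result shows that this is not so, even for local maximizers.

\begin{prop}\label{pr:loc}
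There is a model satisfying Assumptions \ref{as:lattice} and \ref{as:cov}, with $\Theta$ an interval and with (A3) valid for derivatives of each order, that has the following property. With probability tending to one, $F_n$ has an interior local maximizer $(\phi,\theta)$ with $|\theta-\theta_0|>3$.
\end{prop}

\section{Discussion}\label{sec:disc}

The proof in \cite{KSN} rests on Proposition A.1 and Lemmas A.1--A.5 of that paper, on the Hanson--Wright inequality, and on several results of \cite{Ba}. We retain only the elementary matrix bounds \eqref{eq:upper} and \eqref{eq:lower}, which are variants of bounds in \cite{KSN} and are proved below. We close with three comments.

\begin{enumerate}[label=(\alph*)]
\item We treat $\phi$ and $\theta$ together. The criterion then stays quadratic in the matrix $R_n(\eta)$, so no normalized matrices appear and the variance needs no argument of its own.
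\item The Gaussian comparison handles all of $\Omega$ at once. It replaces both nets, their discretization errors, the tail estimates and the union bounds, which were the source of the logarithm. No lower bound on the eigenvalues of $R_n(\eta)$ is needed.
\item The spatial model enters only through \eqref{eq:upper} and \eqref{eq:lower}, and the estimator only through $F_n(Y,\hat\eta_n)\ge F_n(Y,\eta_0)$. Thus $R_n(\eta_0)$ may be singular and $\eta_0$ may lie on the boundary of $\Omega$. Gaussianity, on the other hand, is essential to the argument. We do not revisit the lower bound or the asymptotic normality studied in \cite{KSN}.
\end{enumerate}

\section{Proof of the main result}\label{sec:proof}

Write $R_0=R_n(\eta_0)$ and $\Delta_\eta=R_n(\eta)-R_0$. These matrices are symmetric.

\begin{proof}[Proof of Theorem \ref{th:main}]
We record the matrix bounds, control the error by a supremum, and compare that supremum with one that can be computed.

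\medskip\noindent\textbf{Step 1: matrix bounds.}
Since $s_i-s_j\in v_i-v_j+[-1,1]^d$, for every $i$ we have
\[
\sum_{j=1}^n w(s_i-s_j)\le B:=\sum_{v\in\mathbb Z^d}\ \max_{p\in[-1,1]^d}w(v+p)<\infty .
\]
The operator norm of a symmetric matrix is at most its largest absolute row sum. Hence (A3) and \eqref{eq:lip} give, with $\Lambda=\phi_{\max}B$ and $L=(1+\sqrt m\,\phi_{\max})B$,
\begin{equation}\label{eq:upper}
\Op{R_0}\le\Lambda,\qquad\Op{\Delta_\eta-\Delta_{\eta'}}\le L|\eta-\eta'| .
\end{equation}

Next let $\rho$ be the Euclidean norm of row $i$ of $\Delta_\eta$. The diagonal entry gives $|\phi-\phi_0|\le\rho$. By (A2), for some $j$ and $h=s_j-s_i$,
\[
M\phi_0|\theta-\theta_0|\le\phi_0|K(h,\theta)-K(h,\theta_0)|
=\big|(\Delta_\eta)_{ij}-(\phi-\phi_0)K(h,\theta)\big|\le2\rho .
\]
Thus $\rho^2\ge\kappa|\eta-\eta_0|^2$, where $1/\kappa=1+4/(M\phi_{\min})^2$. Summing over the rows,
\begin{equation}\label{eq:lower}
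\Fr{\Delta_\eta}^2\ge\kappa n|\eta-\eta_0|^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: decoupling.}
Put $a=\kappa n/4$. Expanding $\Fr{R_0+\Delta_\eta}^2$ and using \eqref{eq:lower},
\begin{align*}
n\{F_n(Y,\eta)-F_n(Y,\eta_0)\}
&=Y^\top\Delta_\eta Y-\langle R_0,\Delta_\eta\rangle-\tfrac12\Fr{\Delta_\eta}^2\\
&\le Y^\top\Delta_\eta Y-\langle R_0,\Delta_\eta\rangle-2a|\eta-\eta_0|^2 .
\end{align*}
The left side is nonnegative at $\eta=\hat\eta_n$, so
\[
a|\hat\eta_n-\eta_0|^2\le\sup_{\eta\in\Omega}
\big\{Y^\top\Delta_\eta Y-\langle R_0,\Delta_\eta\rangle-a|\eta-\eta_0|^2\big\}.
\]
Let $\tilde Y$ be an independent copy of $Y$, and set $U=Y-\tilde Y$ and $V=Y+\tilde Y$. These vectors are jointly Gaussian and uncorrelated, hence independent, and each has covariance $2R_0$. Moreover,
\[
\langle R_0,\Delta_\eta\rangle=\E\,\tilde Y^\top\Delta_\eta\tilde Y,
\qquad
Y^\top\Delta_\eta Y-\tilde Y^\top\Delta_\eta\tilde Y=U^\top\Delta_\eta V .
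\]
Moving the expectation over $\tilde Y$ outside the supremum (Jensen's inequality) gives
\begin{equation}\label{eq:dec}
a\,\E|\hat\eta_n-\eta_0|^2\le
\E\sup_{\eta\in\Omega}\big\{U^\top\Delta_\eta V-a|\eta-\eta_0|^2\big\}.
\end{equation}

\medskip\noindent\textbf{Step 3: comparison with a linear process.}
Fix $V$, write $\E_U$ for the expectation over $U$, and put $\sigma^2=2\Lambda L^2|V|^2$. By \eqref{eq:upper}, the centered Gaussian process $\eta\mapsto U^\top\Delta_\eta V$ has continuous paths and
\[
\E_U\big(U^\top\Delta_\eta V-U^\top\Delta_{\eta'}V\big)^2
\le2\Lambda\,|(\Delta_\eta-\Delta_{\eta'})V|^2\le\sigma^2|\eta-\eta'|^2 .
\]
The right side is the mean squared increment of $\eta\mapsto\sigma g^\top(\eta-\eta_0)$, where $g$ is a standard Gaussian vector in $\R^{m+1}$. Apply the Sudakov--Fernique inequality (Lemma \ref{le:sf}) with $\mu(\eta)=-a|\eta-\eta_0|^2$, and then complete the square in $u=\eta-\eta_0$:
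\[
\E_U\sup_{\eta\in\Omega}\big\{U^\top\Delta_\eta V-a|\eta-\eta_0|^2\big\}
\le\E_g\sup_{u\in\R^{m+1}}\big\{\sigma g^\top u-a|u|^2\big\}
=\frac{(m+1)\sigma^2}{4a}.
\]
Since $\E|V|^2=2n\phi_0$, averaging over $V$ and using \eqref{eq:dec} yields
\[
\E|\hat\eta_n-\eta_0|^2\le\frac{(m+1)\Lambda L^2\,n\phi_0}{a^2}
\le\frac{16(m+1)\phi_{\max}\Lambda L^2}{\kappa^2\,n}.
\]
This is \eqref{eq:mse}. By Markov's inequality, the probability in \eqref{eq:rate} is at most $C_0/\{C^2(1\wedge\phi_{\min})^2\ln n\}$, which tends to zero.
\end{proof}

\appendix

\section{Appendix: Auxiliary result}\label{app:aux}

The Sudakov--Fernique inequality with a common mean is due to Vitale \cite{Vi}. For completeness we include the proof of Chatterjee \cite{Ch}.

\begin{lem}\label{le:sf}
Let $X$ and $W$ be centered Gaussian processes with continuous paths on a compact metric space $T$, and let $\mu:T\to\R$ be continuous. If $\E(X_i-X_j)^2\le\E(W_i-W_j)^2$ for all $i,j\in T$, then
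\[
\E\sup_T\,(X+\mu)\le\E\sup_T\,(W+\mu).
\]
\end{lem}

\begin{proof}
By monotone convergence along finite sets increasing to a dense subset, we may assume that $T$ is finite. Take $X$ and $W$ independent, and put
\[
\Gamma=\operatorname{cov}W-\operatorname{cov}X,\qquad Z_t=\mu+\sqrt{1-t}\,X+\sqrt t\,W .
\]
For $\beta>0$ let $f(x)=\beta^{-1}\ln\sum_ie^{\beta x_i}$. The derivatives $p_i=\partial_if$ are positive and sum to one, and $\partial_jp_i=\beta(p_i\mathbf 1_{i=j}-p_ip_j)$. For $0<t<1$, Gaussian integration by parts gives
\begin{align*}
\frac{d}{dt}\E f(Z_t)
&=\frac12\sum_i\E\Big[\Big(\frac{W_i}{\sqrt t}-\frac{X_i}{\sqrt{1-t}}\Big)p_i(Z_t)\Big]
=\frac12\sum_{i,j}\Gamma_{ij}\,\E\,\partial_jp_i(Z_t)\\
&=\frac\beta4\sum_{i,j}(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij})\,\E\big[p_i(Z_t)p_j(Z_t)\big].
\end{align*}
Each term is nonnegative by hypothesis, so $\E f(X+\mu)\le\E f(W+\mu)$. As $\beta\to\infty$, $f(x)$ converges uniformly to $\max_ix_i$.
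\end{proof}

\section{Appendix: The two examples}\label{app:ex}

In both examples $d=1$, $\cD_n=\{1,\dots,n\}$ with $n\ge4$, $\cI=[1/2,2]$, $\phi_0=1$ and $\theta_0=0$. Given functions $c_h(\theta)$, $h\ge1$, with $\sum_h|c_h|\le1/2$ on $\Theta$, let $K(\cdot,\theta)$ interpolate linearly the values $1$ at $0$ and $c_h(\theta)$ at $\pm h$. This is a correlation function, because its Fourier transform is that of $(1-|s|)_+$ multiplied by $1+2\sum_hc_h\cos(hx)\ge0$. Every site has neighbors at distances $1$ and $2$. So (A2) holds with $r_1=2$ whenever $\theta\mapsto(c_1,c_2)$ has a Lipschitz inverse. With $S_h=\sum_{i=1}^{n-h}Y_iY_{i+h}$,
\begin{equation}\label{eq:lags}
nF_n(Y,\eta)=\phi S_0-\frac{n\phi^2}{2}
+\sum_{h=1}^{n-1}\big\{2\phi\,c_h(\theta)S_h-(n-h)\phi^2c_h(\theta)^2\big\}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{pr:seg}]
For $k\ge1$ put
\[
b_k=10^{3^k},\qquad n_k=b_k^3=b_{k+1},\qquad
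\rho_k=n_k^{-1/2}\ln n_k,\qquad H_k=\{b_k,\dots,2b_k-1\}.
\]
Let $Q=[-\frac18,\frac18]\times[-\frac18,0]$. For each $k$ and each $\epsilon\in\{\pm1\}^{H_k}$, choose a smooth simple arc of unit speed
\[
\gamma_{k,\epsilon}:[0,1]\to\{\theta\in\R^2:\rho_k<|\theta|<2\rho_k\}
\]
that meets $Q$ only at its starting point. Make the arcs disjoint by letting each zigzag in its own thinner annulus. Let $\Theta$ be the union of $Q$ and the arcs. It is connected, and it is compact because the arcs shrink to $0\in Q$.

Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Set $(c_1,c_2)=\theta$. For $h\in H_k$ set
\[
c_h(\gamma_{k,\epsilon}(t))=\epsilon_hb_k^{-2}\chi(t),
\]
and set $c_h=0$ elsewhere on $\Theta$. Extend $c_h$ smoothly to $\R^2$ by keeping it constant along short normals to these finitely many arcs, and cutting it off outside thin neighborhoods of them. All remaining $c_h$ are zero. At points of $\Theta$ we have $|c_h|+|\nabla c_h|=O(h^{-2})$ and $\sum_h|c_h|\le\frac14+b_1^{-1}$. So the stated hypotheses hold.

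Take $n=n_k$ and $b=b_k$. Here $Y$ is standard Gaussian. For $h\in H_k$, the variable $S_h$ is a centered Gaussian quadratic form with variance $n-h\ge n/2$, so $\E S_h^4\le15n^2$. H\"older's inequality gives $\E|S_h|\ge\alpha\sqrt n$ for an absolute constant $\alpha>0$. The sum $S=\sum_{h\in H_k}|S_h|$ satisfies $\E S\ge\alpha b\sqrt n$ and $\E S^2\le b^2n$. By the Paley--Zygmund inequality, $S\ge\alpha b\sqrt n/2$ with probability at least $\alpha^2/4$.

In \eqref{eq:lags}, the terms $h=1,2$ are $O_{\mathbb P}(\ln^2n)$, uniformly over $\phi\in\cI$ and $|\theta|\le2\rho_k$. The terms $3\le h<n$ vanish when $\theta\in\Theta$ and $|\theta|\le\rho_k$, because $b_{k+1}=n$. At $\theta=\gamma_{k,\epsilon}(1)$ with $\epsilon_h=\operatorname{sign}S_h$, they sum to at least $b^{-2}S-4$. On the event above, this is at least $\alpha n^{1/6}/2-4$. Hence, with probability at least $\alpha^2/4-o(1)$, every maximizer satisfies $|\hat\theta_n|>\rho_k=n^{-1/2}\ln n$.
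\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:loc}]
Take $\Theta=[-1,4]$ and
\[
(c_1,c_2,c_3,c_4)=\tfrac18(\cos\theta,\ \sin\theta,\ \cos2\theta,\ \sin2\theta),
\qquad c_h=0\ \text{ for }h>4 .
\]
Condition (A2) holds because $\Theta$ is shorter than $2\pi$. Condition (A3) holds at each order because the $c_h$ are smooth and $K$ vanishes for $|s|\ge5$. The observations are stationary and $4$-dependent, so $S_0/n\to1$ and $S_h/n\to c_h(0)$ in probability for $1\le h\le4$. By \eqref{eq:lags}, $F_n$ converges in probability, uniformly on $\Omega$, to
\[
\phi\Big(1+\frac{\cos\theta+\cos2\theta}{32}\Big)-\frac{17}{32}\phi^2 .
\]
At $(\phi,\theta)=(16/17,\pi)$ this function has zero gradient and negative definite Hessian. Fix a small closed disc about that point, contained in the interior of $\Omega$ and in $\{\theta>3\}$. With probability tending to one, $F_n$ is larger at the center than anywhere on the boundary circle. It then has a local maximizer inside the disc.
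\end{proof}

\end{document}
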